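\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\emp}{\operatorname{emp}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{\emph{Proof of #1.}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{The Limits of Protective Worldviews:\\ Persuasion over Many Independent Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A receiver with a wrong prior can be harder to persuade than a rational one. We determine how much harder when the sender (she) designs one signal about $n$ independent copies of a finite problem, the receiver (he) may hold any full-support prior over the $n$ states, and $n$ grows. We assume that his best replies are nondegenerate. The payoff she can guarantee against all priors, and the payoff to which a distribution of priors can hold her, converge to the same limit: the value of an explicit linear program. An outcome can be approached under all priors at once if and only if it is obedient and uses each action as often as full disclosure does. In the limit, no known prior holds her below her payoff against a rational receiver. Doing so takes exponentially many possible priors. Some distribution of priors makes full disclosure asymptotically optimal if and only if the receiver's full-information rule is cyclically monotone for the sender.
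\end{abstract}

\noindent\textbf{Keywords:} Bayesian persuasion; misspecified prior; robustness; linked decisions

\noindent\textbf{JEL Classification:} D82, D83, D91

\section{Introduction}

In the model of \citet{kg}, the sender distorts her recommendations up to the point at which a receiver with the correct prior would stop following them. A wrong prior moves that point, and it need not move it in her favor. \citet{sk} show this in a game with two binary dimensions: a receiver with a \emph{simplistic worldview}, who treats the dimensions as independent, can earn more than a rational one. How much protection can a wrong worldview give?

An adviser often reports on many decisions, and she may make her report on one depend on the facts of the others. With independent decisions and a rational receiver, this freedom is worthless. With a wrong worldview it matters, because some combinations of facts loom much larger in the receiver's mind than in reality. The set of worldviews grows as well, since he may perceive any pattern of dependence across decisions.

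In this paper, we answer the question for finite persuasion problems with nondegenerate best replies, in the limit of many independent and identically distributed decisions. Apart from full support, worldviews are unrestricted. Our main result, Theorem~\ref{th:main}, shows that the sender's worst case involves only two kinds of receivers. \emph{Rational} receivers impose the usual obedience constraint. \emph{Dogmatic} receivers, who become nearly certain of one scenario whatever they hear, impose a quota on how often each action is taken. We construct a single signal showing that all other worldviews together impose nothing further. The sender's value is therefore given by a linear program whose size does not depend on the number of decisions.

We also identify what protection requires. In the limit, a worldview that the sender knows costs her nothing relative to a rational receiver, and the same is true of any subexponential number of worldviews. A sufficiently diverse audience can instead make full disclosure asymptotically optimal, and we characterize the games in which it can.

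\subsection{Illustrative example}\label{sec:ex}

We use the example of \citet{sk}. A company continues or terminates a project. It earns $1$ if it continues a profitable project or terminates a loss-making one. A consultant earns $1$ if a sustainable project is continued or an unsustainable one is terminated. All other payoffs are $0$.

\begin{table}[H]
\centering
\begin{tabular}{l|cc}
 & loss-making & profitable\\ \hline
unsustainable & 0.25 & 0.10\\
sustainable & 0.35 & 0.30
\end{tabular}
\caption{The true distribution of a project.}
\end{table}

With one project, the consultant's optimal signal gives her $0.95$ and gives a rational company $0.6$. If the company has a simplistic worldview, these payoffs become $0.907$ and $0.643$.

Now let there be many independent projects, and measure payoffs per project. The company's advantage disappears. Whatever its worldview, a consultant who knows it obtains at least $0.95$ in the limit, which leaves the company at most $0.6$.

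Suppose instead that she knows only the distribution from which the worldview is drawn. Under a suitable distribution, about $40$ percent of the projects are continued no matter what signal she chooses. This is the share that a fully informed company would continue. Since $65$ percent are sustainable, she earns at most $0.75$ in the limit.

No distribution of worldviews pushes her lower. Consider the rule that continues all projects that are both sustainable and profitable, $2/7$ of those that are sustainable and loss-making, and no others. It continues $40$ percent of the projects, and a rational company is willing to follow it. We show that these two properties suffice for there to be one signal under which \emph{every} company, whatever its prior, approximately follows the rule. The consultant then earns $0.75$ and the company earns $0.8$. This is the most that the company can obtain in the limit against an optimizing consultant.

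\subsection{Related literature}

Three lines of work are close to ours. The first studies persuasion with wrong or heterogeneous beliefs \citep{ac,galperti,levy}. The idea that a sender can exploit states that the receiver overweights is central to \citet{ac}, and we use it throughout. \citet{ck} show that a difference of opinion can benefit a decision maker, and \citet{ttx} study how a receiver can resist persuasion. \citet{gm} show in a binary setting that a more diverse audience can elicit more information. Our question comes from \citet{sk}, who compare one wrong prior with the truth in one decision. We optimize over all priors and all distributions of priors.

The second studies senders who do not know the receiver's beliefs. \citet{kosterina} characterizes maxmin signals for a sender who seeks approval from a receiver with an unknown prior. \citet{hw} and \citet{dp} consider unknown outside information. These papers do not study a growing number of linked decisions, which is what yields our formula for general preferences of both parties.

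The third studies linked decisions and quotas \citep{js}. \citet{lt} link persuasion problems under a common prior and a noisy channel. Quotas, and their connection with the cyclical monotonicity of \citet{rochet}, are familiar from dynamic cheap talk \citep{rsv,jain} and credible persuasion \citep{ll}. \citet{bgl} show that quota rules are robustly optimal for a receiver who can commit. Our receivers commit to nothing and monitor nothing. They best reply to their beliefs, and the quota follows from the distribution of their priors. Our main technical contribution is the converse: a signal showing that no prior constrains the sender beyond obedience and this quota.

\section{Preliminaries}

\subsection{The model}

There are $n$ \emph{projects}. Their states $\bo=(\omega_1,\dots,\omega_n)$ are drawn independently from a full-support distribution $\mu$ on a finite set $\Omega$. We call $\bo$ a \emph{profile}. For each project the receiver chooses an action $a_i$ from a finite set $A$. His payoff is $\frac1n\sum_i u(a_i,\omega_i)$ and the sender's is $\frac1n\sum_i v(a_i,\omega_i)$, where $u$ and $v$ take values in $[0,1]$. The state of a project may itself have several dimensions, as in the example. We maintain the following assumption throughout. It holds for generic $u$ once actions that are never best replies are deleted.

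\begin{assumption}\label{as}
In each state $\omega$ the receiver has a unique best reply $a^*(\omega)$. Each action is the unique best reply to some belief in $\Delta(\Omega)$.
\end{assumption}

The sender knows $\mu$ and commits to a \emph{signal} $\pi:\Omega^n\to\Delta(M)$, where $M$ is a finite set of her choice. A \emph{worldview} is any full-support distribution $P$ on $\Omega^n$. The receiver knows $\pi$, updates $P$ by Bayes' rule, and best replies to his belief about each project. Ties are broken by an arbitrary fixed rule. He is \emph{rational} if $P=\mu^n$.

An \emph{outcome} is a distribution $O$ on $A\times\Omega$ whose marginal on $\Omega$ is $\mu$. We write $u(O)$ and $v(O)$ for the expected payoffs, and $\|\cdot\|$ for the $\ell_1$ norm. Let $O(\pi,P)$ be the true distribution of $(a_i,\omega_i)$ for a uniformly drawn project $i$. Thus welfare is always evaluated under the true distribution.

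An \emph{audience} $\nu$ is a finitely supported distribution over worldviews. The receiver's worldview is drawn from $\nu$ independently of the profile. The sender knows $\nu$ but cannot condition on the draw. Set $O(\pi,\nu)=\sum_P\nu(P)O(\pi,P)$.

The audience is \emph{unbiased} if $\sum_P\nu(P)P=\mu^n$. An unbiased audience can be read as one receiver who privately observes an irrelevant cue and believes it to be informative. He has the correct marginal for the cue and for the profile, and errs only about their dependence. This mirrors the simplistic worldview, which overlooks a dependence that does exist.

An outcome is \emph{obedient} if each action it uses is a best reply to the conditional distribution of the state given that action. It \emph{meets the quota} if its marginal on $A$ equals $\alpha^*$, the distribution of $a^*(\omega)$ under $\mu$. Let $V^{\rm ob}$ and $V^{\rm qu}$ be the maxima of $v$ over these two sets of outcomes. A rational receiver always produces an obedient outcome, and $V^{\rm ob}$ is the usual value of Bayesian persuasion. The full-disclosure outcome $O^{\rm full}$, in which $a=a^*(\omega)$, belongs to both sets. Write $V^{\rm full}=v(O^{\rm full})$.

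\subsection{Benchmark}

We begin with a sender who knows the worldview, or can narrow it down to a set that is not too large.

\begin{proposition}\label{pr:few}
For each $n$, let $\mathcal P_n$ be a set of $K_n$ worldviews, with $(\log K_n)/n\to0$. For every obedient outcome $O$ there are signals $\pi_n$ such that
\[
\max_{P\in\mathcal P_n}\|O(\pi_n,P)-O\|\to0.
\]
\end{proposition}

Hence the sender obtains at least $V^{\rm ob}-o(1)$ against such an audience. She generates recommendations as she would for a rational receiver, but withholds them on the profiles that some worldview overweights most. This rarely happens, and what remains of each worldview's error affects only a vanishing share of the projects. In particular, a simplistic worldview costs the sender nothing in the limit.

\section{Optimal signal when the worldview is unknown}

With exponentially many worldviews, a new constraint appears.

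\begin{proposition}\label{pr:dog}
For each $n\ge2$ there is an unbiased audience $\nu_n^{\rm d}$, depending only on $\mu$ and $n$ and containing at most $n|\Omega|^{3n}+1$ worldviews, with the following property. For all sufficiently large $n$ and every signal $\pi$, the marginal of $O(\pi,\nu_n^{\rm d})$ on $A$ is within $3\sqrt{|\Omega|/n}+6/n$ of $\alpha^*$.
\end{proposition}

We call $\nu_n^{\rm d}$ the \emph{dogmatic audience}. A typical member ranks all profiles, starting with those whose state frequencies are realistic, and regards each as far more likely than the next. His prior approximates a lexicographic belief \citep{bbd}. Members differ in how steeply their priors fall, so the sender cannot balance one profile against another in their minds. She can influence which profile they believe in. That profile, however, will rarely be ranked after the true one, so its frequencies are close to $\mu$.

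Facing both rational and dogmatic receivers, the sender in effect issues two recommendations: $a$ for the former and $b$ for the latter. The rational receiver sees both. Accordingly, let $\mathcal Q$ be the set of distributions $Q$ of $(a,b,\omega)\in A\times A\times\Omega$ such that $\omega\sim\mu$, $b\sim\alpha^*$, and
\begin{equation}\label{eq:ob}
\sum_\omega Q(a,b,\omega)\,[u(a,\omega)-u(a',\omega)]\ge0\qquad\text{for all }a,b,a'\in A.
\end{equation}
Let $Q^1$ and $Q^2$ be the distributions of $(a,\omega)$ and $(b,\omega)$, and define
\begin{equation}\label{eq:lp}
V^*=\max_{Q\in\mathcal Q}\ \min\{v(Q^1),\,v(Q^2)\}.
\end{equation}
This is a linear program with $|A|^2|\Omega|+1$ variables.

Most worldviews are neither rational nor dogmatic, and one might expect each to add a constraint of its own. The next result shows that they do not.

\begin{proposition}\label{pr:univ}
Let $Q\in\mathcal Q$ and $\eta>0$. For all sufficiently large $n$ there is a signal $\pi$ such that, for every worldview $P$, there is $t\in[0,1]$ with
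\[
\|O(\pi,P)-tQ^1-(1-t)Q^2\|\le\eta.
\]
\end{proposition}

The message consists of a sequence of lists of profiles. The true profile is almost always in the first list, whose entries on average support the recommendations $a$. The other lists are decoys. Each is much longer than the previous one and switches a few more projects from $a$ to $b$. The entries of the last list nearly coincide, and each supports $b$ on almost all projects.

A receiver who spreads his belief over many entries of one list takes the actions that this list supports. So does a receiver who believes any entry of the last list. The danger is a receiver who fixes on one entry of an earlier list. We show that if his prior keeps producing such dominant entries, the next list contains entries that he finds more compelling still. He is passed along until he either spreads his belief or reaches the end. The argument allows a fraction of order $1/h$ of the remaining projects to be switched at step $h$. This is enough because the harmonic series diverges.

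We can now state the main result. Let
\[
\underline V_n=\sup_\pi\,\inf_P\,v(O(\pi,P)),\qquad \overline V_n=\inf_\nu\,\sup_\pi\,v(O(\pi,\nu)).
\]
The first is what the sender can guarantee with no knowledge of the worldview. The second is her payoff against the least favorable audience, when she knows that audience. Call an outcome $O$ \emph{worldview-proof} if there are signals $\pi_n$ with $\sup_P\|O(\pi_n,P)-O\|\to0$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Both $\underline V_n$ and $\overline V_n$ converge to $V^*$.
\item There is $\lambda\in[0,1]$ such that the unbiased audience with weight $\lambda$ on the rational worldview and weight $1-\lambda$ on $\nu_n^{\rm d}$ holds the sender to $V^*+o(1)$.
\item An outcome is worldview-proof if and only if it is obedient and meets the quota.
\end{enumerate}
\end{theorem}

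Clearly $V^{\rm full}\le V^*\le\min\{V^{\rm ob},V^{\rm qu}\}$. The second inequality can be strict, so a mixed audience can be harder to persuade than either of its parts. To see this, let $\Omega=A=\{0,1\}$, let $\mu$ be uniform, and let $u(a,\omega)=\ind\{a=\omega\}$. Let $v(0,\cdot)=0$, $v(1,0)=1$ and $v(1,1)=1/2$. Then $V^{\rm ob}=3/4$ and $V^{\rm qu}=1/2$. If $s$ is the probability that $b=1$ and $\omega=0$, then $v(Q^2)=1/4+s/2$, and the largest $v(Q^1)$ allowed by \eqref{eq:ob} is $1/4+2\min\{s,1/2-s\}$. Hence $V^*=9/20$, at $s=2/5$. Directing the dogmatic receivers to the projects she favors reveals too much to the rational ones.

\section{Welfare implications of diverse worldviews}

Given audiences $\nu_n$, call signals $\pi_n$ \emph{asymptotically optimal} if
\[
\sup_\pi v(O(\pi,\nu_n))-v(O(\pi_n,\nu_n))\to0.
\]
A receiver payoff is \emph{attainable} if it is the limit of $u(O(\pi_n,\nu_n))$ for some audiences and some asymptotically optimal signals. The rule $a^*$ is \emph{cyclically monotone} if, for all states $\omega^1,\dots,\omega^k$ and $\omega^{k+1}=\omega^1$,
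\[
\sum_{j=1}^k v(a^*(\omega^j),\omega^j)\ \ge\ \sum_{j=1}^k v(a^*(\omega^{j+1}),\omega^j).
\]

\begin{proposition}\label{pr:full}
The receiver's full-information payoff is attainable if and only if $a^*$ is cyclically monotone. In that case full disclosure is asymptotically optimal against $\nu_n^{\rm d}$. If $O^{\rm full}$ is the only maximizer of $v$ among outcomes that meet the quota, then every sequence of asymptotically optimal signals against $\nu_n^{\rm d}$ yields that payoff in the limit.
\end{proposition}

The condition holds whenever the sender's payoff is independent of the state. It also holds when states and actions are linearly ordered, $a^*$ is nondecreasing and $v$ is supermodular, however large her bias. The same audience works in all these games. When the condition fails, no distribution of priors delivers full information in the limit.

Finally, we solve the game of \citet{sk}, in which the condition fails. The state is $(\sigma,\rho)\in\{0,1\}^2$, the actions are $0$ and $1$, and the payoffs are $u=\ind\{a=\rho\}$ and $v=\ind\{a=\sigma\}$. Write $\mu_{kl}>0$ for the probability of $(\sigma,\rho)=(k,l)$, and suppose that $\bar\rho=\mu_{01}+\mu_{11}<1/2$.

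\begin{proposition}\label{pr:sk}
In this game, let $g=\min\{2\mu_{01},2\mu_{10},\bar\rho\}$.
\begin{enumerate}[label=(\roman*)]
\item $V^*=\mu_{00}+\mu_{11}+g$, and the largest attainable receiver payoff is $1-g$.
\item Among audiences with $e^{o(n)}$ worldviews, the largest attainable receiver payoff is $1-\min\{\mu_{01}+\mu_{10},\bar\rho\}$. The rational receiver attains it.
\end{enumerate}
\end{proposition}

With one project, the effect of a simplistic worldview turns on the sign of the correlation between $\sigma$ and $\rho$. With many projects, what wrong worldviews can achieve turns on the rarer of the two conflict states. Under the quota, the sender must match each decision she wins in one direction with a decision changed in the other. Note that attainability selects among her asymptotically optimal signals. She is indifferent between projects with the same $\sigma$, so other such signals can give the receiver less.

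\section{Conclusion}

Over many independent decisions, a wrong worldview restrains a sender only if she is highly uncertain about it. When she is, the worst that priors can do to her is to combine obedience with the full-information quota, and the program \eqref{eq:lp} gives her exact limit payoff.

These results are asymptotic and allow arbitrary signals. The signal in Proposition~\ref{pr:univ} requires a very large $n$, and we do not determine the rate of convergence. Also, the dogmatic audience is correct on average, but its members have wrong marginals for individual projects. If every member must have correct marginals, Propositions~\ref{pr:few} and~\ref{pr:univ} still apply, so $V^*$ remains a lower bound on the sender's limit payoff. We leave the exact value under that restriction open.

\appendix
\section{Proofs}
\renewcommand{\thelemma}{A\arabic{lemma}}

Logarithms are natural unless a base is shown, and $e_y$ is the point mass at $y$. We write $D(\cdot\|\cdot)$ for relative entropy and use Pinsker's inequality $\|p-q\|^2\le2D(p\|q)$.

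Call an obedient outcome \emph{strict} if, given each action it uses, the conditional distribution of the state has full support and has that action as its unique best reply. Call $Q\in\mathcal Q$ \emph{strict} if the same holds for $a$ given each pair $(a,b)$ of positive probability.

\begin{lemma}\label{le:strict}
Strict outcomes are dense among obedient outcomes, and strict elements are dense in $\mathcal Q$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as} and continuity, each $a$ is the unique best reply to a full-support belief $p_a$. Take $c>0$ with $c\sum_a p_a\le\mu$, and set
\[
O^\circ(a,\omega)=c\,p_a(\omega)+\ind\{a=a^*(\omega)\}\Big(\mu(\omega)-c\sum_{a'}p_{a'}(\omega)\Big).
\]
This outcome is strict and uses every action. Likewise $Q^\circ(a,b,\omega)=\alpha^*(b)O^\circ(a,\omega)$ is a strict element of $\mathcal Q$ that uses every pair with $\alpha^*(b)>0$. Mixing with a small weight on $O^\circ$ or $Q^\circ$ proves the claim.
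\end{proof}

\pf{Proposition~\ref{pr:few}}
By Lemma~\ref{le:strict} and a diagonal argument, we may take $O$ strict. Let $n\ge2$ and $K=K_n$, and let $\ell_1,\dots,\ell_K>0$ be the densities of the worldviews with respect to $\mu^n$. The sender draws $a_i\sim O(\cdot\mid\omega_i)$ independently. Given the vector $\mathbf a$ of these recommendations, the true law of the profile is $\Gamma=\bigotimes_i O(\cdot\mid a_i)$.

Fix $\mathbf a$. We choose a withholding rule by inverting logit shares, as in \citet{berry}. For $s\in\mathbb R^K$ let
\[
\Phi(s)=\E_\Gamma\log\Big(1+\sum_k e^{s_k}\ell_k\Big)-\frac1{nK}\sum_k s_k .
\]
With $\bar s=\max\{0,s_1,\dots,s_K\}$, we have
\[
\Phi(s)\ge\Big(1-\frac1n\Big)\bar s+\frac1{nK}\sum_k(\bar s-s_k)-\text{constant}.
\]
The right side tends to infinity with $\|s\|$, so $\Phi$ has a minimizer $s$. Put $x=(1+\sum_k e^{s_k}\ell_k)^{-1}$. The first-order conditions read $\E_\Gamma[e^{s_k}\ell_kx]=1/(nK)$. Summing them gives $\E_\Gamma x=1-1/n$.

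The sender announces $\mathbf a$ with probability $x(\bo)$ and otherwise sends a null message. After $\mathbf a$, the posterior of worldview $k$ has density $nKe^{s_k}\ell_kx\le nK$ with respect to $\Gamma$. Its relative entropy from $\Gamma$ is therefore at most $\log(nK)$. Since $\Gamma$ is a product measure, the marginals $q_i$ of this posterior satisfy
\[
\sum_i\|q_i-O(\cdot\mid a_i)\|^2\le2\sum_iD\big(q_i\,\|\,O(\cdot\mid a_i)\big)\le2\log(nK)=o(n).
\]
By strictness, the receiver obeys on all but $o(n)$ projects, uniformly in $k$ and $\mathbf a$. The null message has true probability $1/n$. \qed

\pf{Proposition~\ref{pr:dog}}
Let $N=|\Omega|^n$, and let $f(\bo)\in\Delta(\Omega)$ be the empirical distribution of a profile. For each profile $y$ choose a bijection $r_y:\Omega^n\to\{0,\dots,N-1\}$ such that $r_y(y)=0$ and $\|f(\bo)-f(y)\|$ is nondecreasing in $r_y(\bo)$. For $j\in\{1,\dots,nN^2\}$ let
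\[
P_{y,j}(\bo)\propto B^{-j\,r_y(\bo)}.
\]
Draw $y\sim\mu^n$ and, independently, $j$ uniformly. Let $\bar P$ be the mean of $P_{y,j}$. As $B\to\infty$, $\bar P\to\mu^n$. Fix $B>(nN)^2$ so large that $(1-1/n)\bar P<\mu^n$ at every profile. The audience $\nu_n^{\rm d}$ puts weight $1-1/n$ on this random worldview and weight $1/n$ on the worldview $n\mu^n-(n-1)\bar P$. It is unbiased and has the stated size.

Fix a signal, a message $m$ and a profile $y$. Consider two distinct profiles that send $m$ with positive probability. Each unit increase in $j$ multiplies their posterior odds by the same factor, which is at least $B$ or at most $1/B$. These odds thus lie in $[1/(nN),nN]$ for at most one $j$. There are fewer than $N^2$ pairs. Hence, except with probability $1/n$ over $j$, one profile $\hat\bo$ has posterior probability at least $1-1/n$. For large $n$, Assumption~\ref{as} then implies that the receiver chooses $a^*(\hat\omega_i)$ for every $i$.

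Next, the true pair $(\bo,m)$ satisfies $\pi(m\mid\bo)\le\max_{\bo'}\pi(m\mid\bo')/(nN)$ with probability at most
\[
\frac1{nN}\sum_m\max_{\bo'}\pi(m\mid\bo')\le\frac1n .
\]
Outside this event, every profile ranked after $\bo$ has smaller posterior probability than $\bo$, because $B>nN$. Then $r_y(\hat\bo)\le r_y(\bo)$, and so
\[
\|f(\hat\bo)-\mu\|\le\|f(\bo)-\mu\|+2\|f(y)-\mu\|.
\]
The right side has expectation at most $3\sqrt{|\Omega|/n}$. The two exceptional events and the extra worldview add at most $6/n$ to the distance from $\alpha^*$. \qed

\bigskip
Proposition~\ref{pr:univ} needs two more lemmas. We identify a vector $q=(q_1,\dots,q_n)$ of distributions with their product, and write $q(E)$ and $q(g)$ for the probability of a set and the mean of a function. The first lemma is an inequality of reverse hypercontractive type. See \citet{mos} for such inequalities and their tensorization, and \citet{lvv} for their use in comparing probabilities of small sets. We prove the version we need.

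\begin{lemma}\label{le:rev}
Let $Y$ be finite, $q_1,\dots,q_n\in\Delta(Y)$ and $\delta,\zeta\in(0,1]$. Let $q_1',\dots,q_n'$ be independent random elements of $\Delta(Y)$. With probability $1-\delta$, $q_i'=q_i$. With probability $\delta$, $q_i'$ is drawn from a finitely supported distribution with mean $q_i$, on vectors whose entries are all at least $\zeta$. Then, with $C=1+2\delta/\zeta^3$, every nonempty $E\subseteq Y^n$ satisfies
\[
\E[-\log q'(E)]\le-C\log q(E).
\]
\end{lemma}

\begin{proof}
We show that $\exp\E\log q'(g^C)\ge q(g)^C$ for all $g\ge0$. The lemma is the case $g=\ind_E$.

Let $n=1$. We may assume $q(g)=1$. Let $s=gq\in\Delta(Y)$ and $d=D(s\|q)=s(\log g)$. By Jensen's inequality, any distribution $s'$ on $\{g>0\}$ satisfies
\[
\log q'(g^C)\ge C\,s'(\log g)-D(s'\|q').
\]
On the event of probability $1-\delta$ take $s'=s$. On the other event there are two cases.
\begin{itemize}
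\item If $\|s-q\|<\zeta$, then $g>0$ everywhere, as $q\ge\zeta$. Take $s'=q'+s-q$. This is a distribution, and $D(s'\|q')\le\sum_y(s(y)-q(y))^2/q'(y)\le2d/\zeta$.
\item If $\|s-q\|\ge\zeta$, then $2d\ge\zeta^2$. Take $s'=s$. Then $D(s'\|q')\le\log(1/\zeta)\le2d/\zeta^3$.
\end{itemize}
In both cases $\E s'=s$. Hence $\E\log q'(g^C)\ge Cd-(1-\delta)d-2\delta d/\zeta^3\ge0$.

For $n>1$, recall that the geometric mean $X\mapsto\exp\E\log X$ is homogeneous and superadditive on nonnegative random variables. Condition on $q'_{<n}=(q_1',\dots,q_{n-1}')$. By the case $n=1$, the conditional geometric mean of $\sum_{y\in Y^{n-1}}q'_{<n}(y)\,q_n'(g(y,\cdot)^C)$ is at least $q'_{<n}(\bar g^C)$, where $\bar g(y)=q_n(g(y,\cdot))$. Now apply the induction hypothesis to $\bar g$.
\end{proof}

Let $\tau$ be a finitely supported distribution of beliefs with mean $\mu$, and let $\theta\in(0,1)$. We say that $\tau'$ is a \emph{$(\delta,\zeta,\theta)$-successor} of $\tau$ if it arises in two steps. First, with probability $\delta$, a belief drawn from $\tau$ is split into finitely many beliefs that average to it and have all entries at least $\zeta$. Call the resulting distribution $\tau^\circ$. Second, each belief $p$ is replaced by $\theta p+(1-\theta)\mu$.

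\begin{lemma}\label{le:lists}
Let $\tau'$ be a $(\delta,\zeta,\theta)$-successor of $\tau$, and put $\kappa=2\delta/\zeta^3$. Let $h\ge0$ be an integer with $9\kappa(h+1)<\eps<1$. Given $\ell:\Omega^n\to(0,\infty)$ and a positive integer $\Lambda$, define $S$ and $S'$ as follows.
\begin{itemize}
\item Draw $p\sim\tau^n$. Let $S$ be the average of $\ell$ over $2^{(3h+2)\Lambda}$ independent draws from $p$.
\item Draw $p'\sim(\tau')^n$. Make $L$ independent draws from $p'$ and keep each independently with probability $\chi$, where $\chi L\ge2^{(3h+4)\Lambda}$. Let $S'$ be the sum of $\ell$ over the kept draws, divided by $\chi L$.
\end{itemize}
Then $\Pr(S>2^{\eps\Lambda}S')\to0$ as $\Lambda\to\infty$, uniformly in $n$, $\ell$, $L$, $\chi$ and the joint distribution of $(S,S')$.
\end{lemma}

\begin{proof}
We compare $S$ and $S'$ with one deterministic number. Put $\bar d=3(h+1)\Lambda$. For $d=0,\dots,\bar d$, let $c_d$ be the largest value $c$ of $\ell$ such that
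\[
\Pr\big(p(\ell\ge c)\ge2^{-d}\big)\ge\Lambda^{-2}.
\]
The smallest value of $\ell$ qualifies, and $c_d$ is nondecreasing in $d$. Let $s=\max_d2^{-d}c_d$.

\emph{Upper bound on $S$.} By maximality of the $c_d$, with probability at least $1-(\bar d+1)\Lambda^{-2}$ we have $p(\ell>c_d)<2^{-d}$ for all $d$. Given such a $p$, the probability that some draw has $\ell>c_{\bar d}$ is at most $2^{-\Lambda}$. Moreover,
\[
p(\min\{\ell,c_{\bar d}\})\le c_0+\sum_{d=1}^{\bar d}2^{1-d}c_d\le2(\bar d+1)s.
\]
By Markov's inequality, $S\le\Lambda^2s$ with probability $1-o(1)$.

\emph{Lower bound on $S'$.} Choose $d$ with $s=2^{-d}c_d$, and let $E=\{\ell\ge c_d\}$. With probability at least $\Lambda^{-2}$ we have $p(E)\ge2^{-d}$. Given such a $p$, apply the splitting step independently to each coordinate and call the result $p^\circ$. By Lemma~\ref{le:rev} and Markov's inequality, $p^\circ(E)\ge2^{-(1+\kappa)^2d}$ with probability at least $\kappa/(1+\kappa)$. As $\kappa\le1$, the set
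\[
F=\big\{p^\circ\in(\operatorname{supp}\tau^\circ)^n:\ p^\circ(E)\ge2^{-(1+3\kappa)d}\big\}
\]
has $(\tau^\circ)^n$-probability at least $\kappa/(2\Lambda^2)$.

Generate $p'$ by drawing $p^\circ\sim(\tau^\circ)^n$ and setting $p_i'=\theta p_i^\circ+(1-\theta)\mu$. Let
\[
\Gamma=\bigotimes_i\big(\theta e_{p_i^\circ}+(1-\theta)\tau^\circ\big),
\]
a random distribution over vectors of beliefs. Since $\tau^\circ$ has mean $\mu$, the product measure $p'$ is the $\Gamma$-average of the corresponding product measures. Hence $p'(E)\ge2^{-(1+3\kappa)d}\,\Gamma(F)$.

The factors of $\Gamma$ are independent, have mean $\tau^\circ$, and are bounded below by $(1-\theta)\tau^\circ$. Lemma~\ref{le:rev}, with $Y=\operatorname{supp}\tau^\circ$ and $\delta=1$, gives $\E[-\log\Gamma(F)]\le C'\log(2\Lambda^2/\kappa)$, where $C'$ depends only on $\tau^\circ$ and $\theta$. So, with probability $1-o(1)$, we have $\Gamma(F)\ge2^{-\sqrt\Lambda}$ and
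\[
p'(E)\ge\beta:=2^{-(1+3\kappa)d-\sqrt\Lambda}.
\]
Given such a $p'$, the number of kept draws in $E$ is binomial with mean at least $\chi L\beta\ge2^{(1-\eps)\Lambda-\sqrt\Lambda}$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
S'\ge c_d\beta/2\ge s\,2^{-9\kappa(h+1)\Lambda-\sqrt\Lambda-1}.
\]
Since $9\kappa(h+1)<\eps$, the two bounds prove the claim. None of the error bounds depends on $n$, $\ell$, $L$ or $\chi$.
\end{proof}

\pf{Proposition~\ref{pr:univ}}
By Lemma~\ref{le:strict} we may take $Q$ strict. Write $z=(a,b)$ and $\mu_z=Q(\cdot\mid z)$, and let $|\cdot|$ denote the Euclidean norm. Choose $r>0$ such that $a$ is the unique best reply to all beliefs within Euclidean distance $2r$ of $\mu_{(a,b)}$, and $a^*(y)$ is the unique best reply to all beliefs within $2r$ of $e_y$.

Fix $\eps\in(0,1/2)$ with $3\eps\le r$ and $\eps\mu\le\mu_z$ for all $z$. We obtain an error bounded by a multiple of $\eps$, with a constant that depends only on $r$. The parameters below are chosen in the order $H,\theta,T,\Lambda,n$. None depends on $P$.

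\step{Step 1: A path of beliefs.}
Put $\zeta=\eps\min_\omega\mu(\omega)$ and
\[
\delta_h=\frac{\eps\zeta^3}{20(h+1)},\qquad t_0=1,\qquad t_{h+1}=(1-\delta_h)t_h.
\]
Since $\sum_h\delta_h=\infty$, there is $H$ with $t_H\le\eps$. Define $\theta$ by $\theta^H=1-\eps$, and let $\tilde e_y=(1-\eps)e_y+\eps\mu$.

Independently across projects, draw $z_i=(a_i,b_i)$ from $Q$, then $y_i$ from $\mu$ conditioned on $a^*(y_i)=b_i$, and an independent uniform $\phi_i\in[0,1]$. Because $b_i\sim\alpha^*$, we have $y_i\sim\mu$. This is where the quota is used. For $h=0,\dots,H$ define a belief and a target action by
\[
(p_i^h,\,a_i^h)=\begin{cases}
\big(\theta^h\mu_{z_i}+(1-\theta^h)\mu,\ a_i\big)&\text{if }\phi_i\le t_h,\\[2pt]
\big(\theta^h\tilde e_{y_i}+(1-\theta^h)\mu,\ b_i\big)&\text{otherwise.}
\end{cases}
\]
The belief $p_i^h$ lies within $3\eps$ of $\mu_{z_i}$ in the first case and of $e_{y_i}$ in the second. Hence
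\begin{equation}\label{eq:target}
|q-p_i^h|\le r\quad\Longrightarrow\quad a_i^h\text{ is the unique best reply to }q.
\end{equation}

Let $\tau_h$ be the distribution of $p_i^h$. It has mean $\mu$, and all its beliefs have entries at least $\zeta$. We claim that $\tau_{h+1}$ is a $(\delta_h,\zeta,\theta)$-successor of $\tau_h$. Indeed, $\mu_z$ is the mean of $\tilde e_y$ when $y$ has distribution $(\mu_z-\eps\mu)/(1-\eps)$, and these distributions average to $\mu$ over $z$. Split each belief of the first kind accordingly, and split each belief of the second kind trivially into itself. The weight of the first kind falls to $t_{h+1}$, and shrinking by $\theta$ gives $\tau_{h+1}$. Also, $\kappa=2\delta_h/\zeta^3$ satisfies $9\kappa(h+1)<\eps$, as Lemma~\ref{le:lists} requires.

\step{Step 2: The signal.}
Let $I_0,\dots,I_H$ be disjoint index sets of sizes $L_h=2^{(3h+2)\Lambda}$. We call them lists and their elements entries. Write $h(k)$ for the list containing $k$. Given the variables of Step 1, draw profiles $X^k\sim p^{h(k)}$ independently. Unconditionally, each $X^k$ has distribution $\mu^n$.

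Next we draw weights, independently of everything so far. Let $w_0=1$. For $h\ge1$ let $w_h=2^{-\xi_h}$, with the $\xi_h$ independent and uniform on $\{T+1,\dots,2T\}$. Each entry outside $I_H$ undergoes $\Lambda$ rounds of thinning, and survives each round independently with probability $1/2$. For $j=0,\dots,\Lambda$ and $k\in I_h$, set
\[
x_k^j=\begin{cases}
w_h\,2^j\,\ind\{k\text{ survives the first }j\text{ rounds}\}/L_h&\text{if }h<H,\\
w_H/L_H&\text{if }h=H.
\end{cases}
\]
Finally, draw $J$ independently and uniformly from $\{0,\dots,\Lambda-1\}$, and let $x_k=x_k^J$. In the rest of the proof, $\Pr$ and $\E$ refer to this auxiliary experiment.

A message is a realization $m=(X^k,x_k)_k$. There are finitely many. Let $\bar w=\E\sum_kx_k$, so that $1\le\bar w\le1+H2^{-T}$, and define
\begin{equation}\label{eq:signal}
\pi(m\mid\bo)=\frac{\Pr(m)}{\bar w\,\mu^n(\bo)}\sum_kx_k\ind\{X^k=\bo\}.
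\end{equation}
This sums to one over $m$, because $x_k$ is independent of $X^k$ and $X^k\sim\mu^n$.

Fix any worldview $P$, and let
\[
\ell=P/\mu^n,\qquad Z_j=\sum_kx_k^j\,\ell(X^k)>0,\qquad\gamma_k^j=x_k^j\,\ell(X^k)/Z_j,\qquad\gamma_k=\gamma_k^J.
\]
By \eqref{eq:signal}, the receiver's posterior after $m$ is $\sum_k\gamma_ke_{X^k}$. Let $S_h^j=w_h^{-1}\sum_{k\in I_h}x_k^j\ell(X^k)$, which does not depend on $w_1,\dots,w_H$.

\step{Step 3: One list carries almost all of the posterior.}
The posterior weight of list $h$ is proportional to $w_hS_h^J$. Take $h<h'$ and condition on everything except $\xi_{h'}$. If both weights are positive, their ratio lies in $[\eps/H,H/\eps]$ for at most $2\log_2(H/\eps)+1$ values of $\xi_{h'}$. Choose $T$ such that
\[
H2^{-T}\le\eps\qquad\text{and}\qquad(H+1)^2\big(2\log_2(H/\eps)+1\big)\le\eps T.
\]
Let $h^*$ be the list with the largest weight, taking the first in case of a tie. With probability at least $1-\eps$, the other lists have total weight at most $\eps$. Therefore
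\begin{equation}\label{eq:one}
\E\sum_{k\notin I_{h^*}}\gamma_k\le2\eps.
\end{equation}

\step{Step 4: Outside the last list, the posterior is spread out.}
By Lemma~\ref{le:lists}, with probability $1-o(1)$ as $\Lambda\to\infty$, we have $S_h^0\le2^{\eps\Lambda}S_{h+1}^\Lambda$ for all $h<H$. Also $S_H^0=S_H^\Lambda$ and $2^{-2T}\le w_h\le1$. On this event,
\begin{equation}\label{eq:Z}
Z_0\le\sum_hS_h^0\le2^{\eps\Lambda+1}\sum_hS_h^\Lambda\le2^{\eps\Lambda+2T+1}Z_\Lambda .
\end{equation}

Let $Y_j=\sum_{k\notin I_H}(\gamma_k^j)^2$. Given the profiles, the $w_h$ and the first $j$ rounds,
\[
Z_{j+1}/Z_j=1+\sum_{k\notin I_H}\pm\gamma_k^j
\]
with independent fair signs. The sum lies in $[-1,1]$ and has mean zero and variance $Y_j$. For $s\in[-1,1]$,
\[
1+\frac s2-\sqrt{1+s}=\frac{s^2}{2(1+\sqrt{1+s})^2}\ge\frac{s^2}{12}.
\]
So the conditional mean of $\sqrt{Z_{j+1}/Z_j}$ is at most $e^{-Y_j/12}$. Iterating,
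\[
\E\Big[\sqrt{Z_\Lambda/Z_0}\ \exp\Big(\frac1{12}\sum_{j<\Lambda}Y_j\Big)\Big]\le1.
\]
By Markov's inequality and \eqref{eq:Z}, with probability $1-o(1)$,
\[
\sum_{j<\Lambda}Y_j\le12\log\Lambda+6(\eps\Lambda+2T+1)\log2.
\]
Now $Y_j\le1$, $6\log2<5$, and $J$ is uniform and independent of the $Y_j$. We can therefore fix $\Lambda$ such that $2^{-\Lambda/2}\le\eps$ and, for all $n$ and all $P$,
\begin{equation}\label{eq:spread}
\E\sum_{k\notin I_H}\gamma_k^2\le5\eps.
\end{equation}

\step{Step 5: The receiver takes the target actions of list $h^*$.}
From here on the number of entries is fixed and $n\to\infty$. The receiver's belief about project $i$ is $q_i=\sum_k\gamma_ke_{X_i^k}$. Let $\bar p_i=\sum_k\gamma_kp_i^{h(k)}$. Then
\[
\frac1n\sum_i|q_i-\bar p_i|^2=\sum_{k,k'}\gamma_k\gamma_{k'}G_{kk'},\qquad
G_{kk'}=\frac1n\sum_i\big\langle e_{X_i^k}-p_i^{h(k)},\,e_{X_i^{k'}}-p_i^{h(k')}\big\rangle.
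\]
Each $G_{kk'}$ is an average of bounded i.i.d.\ terms that do not involve $P$. Thus $\E\max_{k,k'}|G_{kk'}-\E G_{kk'}|\to0$. For $k\ne k'$, conditional independence gives $\E G_{kk'}=0$. We always have $G_{kk}\le2$, and for $k\in I_H$,
\[
\E G_{kk}=1-\E|p_i^H|^2\le t_H+1-(1-\eps)^4\le5\eps.
\]
Together with \eqref{eq:spread}, this gives $\E\frac1n\sum_i|q_i-\bar p_i|^2\le16\eps$ for large $n$, uniformly in $P$. By \eqref{eq:one}, $\E|\bar p_i-p_i^{h^*}|^2\le4\eps$. Hence $\E\frac1n\sum_i|q_i-p_i^{h^*}|^2\le40\eps$. By \eqref{eq:target}, the receiver's action vector $\hat a$ differs from $a^{h^*}$ on an expected fraction at most $40\eps/r^2$ of the projects.

\step{Step 6: The outcome.}
Let $\emp(\cdot,\cdot)$ denote the empirical joint distribution of an action vector and a profile. By \eqref{eq:signal},
\[
\bar w\,O(\pi,P)=\E\sum_kx_k\emp(\hat a,X^k).
\]
Recall that $p_i^0=\mu_{z_i}$. For $k\in I_0$ and fixed $h$, the pairs $(a_i^h,X_i^k)$ are therefore i.i.d.\ with distribution $O_h=t_hQ^1+(1-t_h)Q^2$. Let
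\[
W=\max_{k\in I_0}\|\emp(\hat a,X^k)-O_{h^*}\|\le2.
\]
Step 5 and the law of large numbers, applied to the finitely many pairs $(h,k)$, give $\E W\le80\eps/r^2+\eps$ for large $n$, uniformly in $P$.

The sum $x^\circ=\sum_{k\in I_0}x_k$ has mean one and variance at most $2^\Lambda/L_0=2^{-\Lambda}$, so $\E|x^\circ-1|\le\eps$. The remaining entries have expected total weight $\bar w-1\le\eps$. It follows that
\[
\|O(\pi,P)-\E O_{h^*}\|\le2(\bar w-1)+\E[x^\circ W]+\E|x^\circ-1|\le(80/r^2+6)\eps .
\]
Finally, $\E O_{h^*}=tQ^1+(1-t)Q^2$ with $t=\E t_{h^*}$. Taking $\eps$ small completes the proof. \qed

\pf{Theorem~\ref{th:main}}
Clearly $\underline V_n\le\overline V_n$. Proposition~\ref{pr:univ}, applied to a solution of \eqref{eq:lp}, gives $\liminf_n\underline V_n\ge V^*$.

The set $\mathcal Q$ is a nonempty polytope. By the minimax theorem, there is $\lambda\in[0,1]$ with
\[
V^*=\max_{Q\in\mathcal Q}\ \lambda v(Q^1)+(1-\lambda)v(Q^2).
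\]
Take any signals $\pi_n$. Let $Q_n$ be the true distribution of $(a_i,b_i,\omega_i)$ for a uniform $i$, where $a_i$ is the rational receiver's action and $b_i$ is the action of a receiver drawn from $\nu_n^{\rm d}$ who sees the same message. Given $i$ and the message, $b_i$ is independent of $\omega_i$, and $a_i$ is a best reply to the true conditional distribution of $\omega_i$. So $Q_n$ satisfies \eqref{eq:ob}. By Proposition~\ref{pr:dog}, every limit point of $(Q_n)$ lies in $\mathcal Q$. The sender's payoff against the audience in (ii) is $\lambda v(Q_n^1)+(1-\lambda)v(Q_n^2)$, whose upper limit is thus at most $V^*$. Since the signals were arbitrary, (ii) and (i) follow.

For (iii), let $O$ be worldview-proof, with signals $\pi_n$. It is the limit of the obedient outcomes $O(\pi_n,\mu^n)$, so it is obedient. It is also the limit of $O(\pi_n,\nu_n^{\rm d})$, so it meets the quota. Conversely, if $O$ has both properties, draw $(a,\omega)\sim O$ and set $b=a$. This defines $Q\in\mathcal Q$ with $Q^1=Q^2=O$, and Proposition~\ref{pr:univ} applies. \qed

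\pf{Proposition~\ref{pr:full}}
A coupling of two distributions on finite sets maximizes the mean of $v$ among all couplings if and only if no cyclic reassignment within its support raises the sum of $v$ \citep[Theorem 5.10]{villani}. Thus $a^*$ is cyclically monotone if and only if $V^{\rm qu}=V^{\rm full}$.

Suppose this equality holds. By Proposition~\ref{pr:dog}, every limit point of outcomes against $\nu_n^{\rm d}$ meets the quota. The sender's value against this audience therefore tends to $V^{\rm full}$, and full disclosure is asymptotically optimal. For any asymptotically optimal signals, every limit point of the outcomes maximizes $v$ subject to the quota. This gives the last assertion.

Now suppose $V^{\rm qu}>V^{\rm full}$. Define $Q_A\in\mathcal Q$ by setting $a=a^*(\omega)$ and letting $(b,\omega)$ attain $V^{\rm qu}$. Then $v(Q_A^1)=V^{\rm full}<v(Q_A^2)$. In particular, there are states $\omega',\omega''$ with $v(a^*(\omega''),\omega')>v(a^*(\omega'),\omega')$. Modify $O^{\rm full}$ by recommending $a^*(\omega'')$ with small probability in state $\omega'$. By Assumption~\ref{as}, the result is obedient. Adding an independent $b\sim\alpha^*$ gives $Q_B\in\mathcal Q$ with $v(Q_B^1)>V^{\rm full}$. A mixture of $Q_A$ and $Q_B$ with small positive weight on $Q_B$ shows that $V^*>V^{\rm full}$.

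If the receiver's payoff tends to $u(O^{\rm full})$, uniqueness of $a^*(\omega)$ forces the outcomes to tend to $O^{\rm full}$. The sender's payoff then tends to $V^{\rm full}<V^*$. By Theorem~\ref{th:main}, her signals are not asymptotically optimal. \qed

\pf{Proposition~\ref{pr:sk}}
Here $V^{\rm full}=\mu_{00}+\mu_{11}$. As in \citet{sk}, every outcome satisfies
\begin{equation}\label{eq:sum}
u(O)+v(O)\le1+V^{\rm full},
\end{equation}
with equality if $a=\rho$ whenever $\sigma=\rho$. An obedient outcome has $u(O)\ge1-\bar\rho$, so $V^{\rm ob}\le V^{\rm full}+\bar\rho$. An outcome that meets the quota has $\Pr(a\ne\sigma)\ge|\mu_{10}-\mu_{01}|$, so $V^{\rm qu}\le V^{\rm full}+2\min\{\mu_{01},\mu_{10}\}$. Hence $V^*\le V^{\rm full}+g$.

Let $O$ set $a=\rho$, except on mass $g/2$ of each of the states $(0,1)$ and $(1,0)$, where $a=\sigma$. It meets the quota, and it is obedient because $g\le\bar\rho<1-\bar\rho$. So it is worldview-proof, with $v(O)=V^{\rm full}+g$ and $u(O)=1-g$. This gives the formula for $V^*$. The signals that approach $O$ are asymptotically optimal against the audience in Theorem~\ref{th:main}(ii), so $1-g$ is attainable. By \eqref{eq:sum} and Theorem~\ref{th:main}(i), nothing larger is.

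For (ii), recommend action $1$ in state $(1,1)$ and on mass $\min\{\mu_{10},\mu_{11}\}$ of state $(1,0)$, and action $0$ otherwise. This outcome is obedient and gives the sender $\min\{1,V^{\rm full}+\bar\rho\}$, which is therefore $V^{\rm ob}$. It gives the receiver $1-\min\{\mu_{01}+\mu_{10},\bar\rho\}$. By Proposition~\ref{pr:few}, it can be approached against any audiences with $e^{o(n)}$ worldviews. Against such audiences, \eqref{eq:sum} rules out a larger attainable payoff. Against the rational receiver, approaching this outcome is asymptotically optimal. \qed

\end{document}
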